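\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathbf b}

\begin{document}
\begin{center}
{\LARGE\bfseries Exact Locality Gaps for Semi-Matchings\\[4pt]
without Matchability}\\[10pt]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
When each task may use only some servers, a schedule can be suboptimal
although no reassignment of $r$ tasks improves it. For unit tasks on
identical servers, Gałązka and Wdowicka computed the worst ratio in total
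completion time, assuming that every task could have a server to itself.
We remove this matchability assumption and allow any increasing, strictly
convex server cost that vanishes at zero. For every $r$ and every finite
cap on the current load, with optional caps on the optimal load and the
server degree, the worst ratio is the reciprocal of the unique zero of a
function given by an explicit scalar recursion. It is attained with at
most two eligible servers per task. The recursion also characterizes the
supremum without caps. For total completion time, this supremum exceeds
the matchable one at every $r$. It is $1.53336\ldots$ for $r=1$ and
$1.30724\ldots$ for $r=2$. As $r$ grows, it equals
$1+1/(r+2)+\Theta(2^{-r/3}/r^2)$, whereas the matchable correction is
$O(2^{-r}/r)$; we determine the coefficient of the new term. The proof
places a monotone potential on integer levels of the servers and reads
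the extremal instances from the same recursion.
\end{abstract}

\section{Introduction}

Consider tasks that each need one unit of time and come with a list of
servers able to run them. A server holding $a$ tasks completes them at
times $1,\ldots,a$, so spreading the tasks evenly reduces their total
completion time. Local search tries to do this by reassigning at most $r$
tasks at once. We ask how much it can lose when no such step helps.

Gałązka and Wdowicka~\cite{gw} answered this question for instances in
which all tasks can be placed on distinct servers. For example, they
showed that single-task moves then lose a factor less than $3/2$. They
left open the case in which even an optimal schedule must share servers.
That case includes every instance with more tasks than servers, and it
turns out to contain worse local optima.

To see one, arrange six rows of $2,3,6,18,36,36$ servers. Each server in
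these rows holds $5,4,3,2,1,0$ tasks, respectively. Two tasks on each
server of the first row cannot move. Every other task has one alternative
in the next row, and the alternatives are spread evenly over that row.
No single move changes the cost, which is $186$. Making all the moves
leaves two tasks per server in the first three rows and one in the last
three, at cost $123$. The ratio is $62/41>3/2$. We shall see that it is
the worst possible for single moves and current loads at most five.

From now on tasks are called \emph{clients}. An assignment is a
\emph{semi-matching} in the bipartite eligibility graph~\cite{harvey},
and an instance is \emph{matchable} if some matching covers all clients.
The \emph{locality gap} of a class of instances is the supremum of the
cost of a local optimum divided by the optimal cost.

\subsection{Results and proof method}

Theorem~\ref{thm:main} determines the locality gap for unit clients and
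identical servers, without matchability and for every increasing,
strictly convex cost vanishing at zero. Its parameters are the radius
$r$, a cap $K$ on the current load, a cap $L$ on the optimal load, and a
cap $\Delta$ on the server degree. The value is given by a scalar
recursion and is attained whenever $K$ is finite. The main theorem
of~\cite{gw} is the case $L=1$ for total completion time.

Theorem~\ref{thm:completion} evaluates the answer for total completion
time. It gives closed formulas at load caps two and three. Without a
cap, it gives five decimal places for $r=1,2$, strict separation from the
matchable gap at every radius, and the leading exponential correction to
$1+1/(r+2)$. We do not obtain a closed formula for general $K$.
The extremal graphs also change: at $K=3$ and $r\geq5$, no forest attains
the gap, although trees attain every matchable finite-cap value.

The argument of~\cite{gw} follows the unique chain of ancestors of a
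server in a comparison graph. Such a chain is unavailable when optimal
loads exceed one. We instead look forward along possible moves and
define an integer level by a shortest-path formula. A level determines
the load, and a move descends at most one level. Any nondecreasing
potential on levels therefore handles all arcs at once. We choose each
potential value as large as the preceding one allows, and prove that a
single terminal inequality forces monotonicity. The minimizers in this
recursion are the optimal loads of an extremal layered instance.

\subsection{Related work}

The closest work is~\cite{gw}. We take from it the formulation of the
problem, the proof of Lemma~\ref{lem:exchange}, the use of a telescoping
potential, and the pattern of $r$ layers per load. Harvey et
al.~\cite{harvey} characterize optimal semi-matchings by improving paths
and show that they minimize the maximum load. Czygrinow et
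al.~\cite{czygrinow} prove upper bounds on the cost of assignments
without short improving paths.

For $r=1$, local optima are equilibria of a load-balancing game. Suri et
al.~\cite{suri} and Caragiannis et al.~\cite{caragiannis} obtain lower
and upper bounds of about $2.012$ for the sum of squared loads on
identical servers. Bil\`o and Vinci~\cite{bilo} treat more general
latencies. At $r=1$ and without a degree bound, our inequality
\eqref{eq:certificate} is a rescaling of the one in Lemma~4 of Ravindran
Vijayalakshmi and Skopalik~\cite{sv}, who also derive matching instances
by linear-programming duality; see also Paccagnan et
al.~\cite{paccagnan}. Thus the one-move duality is not new. Our
contribution is its extension to every radius and to the three caps,
together with the analysis of the resulting recursion. Our levels are
analogous to the distance labels of Goldberg and Tarjan~\cite{gt}.

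For total completion time and single moves, Correa and
Mu\~noz~\cite[Section~5.4]{correa} give a unit-job example of ratio
$311/204$ and report examples reaching $1.533$. We show that the first
number is exactly the gap at load cap six, and that the supremum over
all caps lies between $1.53336$ and $1.53337$.

\section{Model and exact statement}

An instance is a finite bipartite graph $G=(U,V,E)$ with a nonempty set
$U$ of clients, each adjacent to at least one server in $V$. An
assignment $M$ chooses an adjacent server for each client, and $a_v$
denotes the resulting load of $v$. Fix a cost sequence with
\[
 c_0=0,\qquad d_a:=c_a-c_{a-1},\qquad 1=d_1<d_2<d_3<\cdots.
\]
The condition $c_1=1$ is only a normalization. Put
$C(M)=\sum_v c_{a_v}$, and let $\OPT(G)$ be its minimum.
\emph{Total completion time} is the case $c_a=a(a+1)/2$, where $d_a=a$.

The \emph{move graph} of $M$ has an arc $v\to w$ for each client
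assigned to $v$ and each other server $w$ adjacent to that client.
Following~\cite{czygrinow,gw}, call $M$ \emph{$r$-non-swappable} if
$a_v\leq a_w+1$ whenever this graph has a path of at most $r$ arcs from
$v$ to $w$. The next statement is Lemma~1 of~\cite{gw}, with its proof
adapted to convex costs.

\begin{lemma}[Paths and exchanges]\label{lem:exchange}
The assignment $M$ is $r$-non-swappable exactly when its cost cannot be
lowered by reassigning at most $r$ clients.
\end{lemma}
\begin{proof}
Moving the clients along a simple path from $v$ to $w$ saves
$d_{a_v}-d_{a_w+1}$, which is positive exactly when $a_v\geq a_w+2$.
Conversely, let a cheaper assignment $N$ differ from $M$ on at most $r$
clients. Decompose their arcs into cycles and simple paths, each path
leading from a server that loses load to one that gains load.
Convexity bounds $C(M)-C(N)$ by the sum of $d_{a_v}-d_{a_w+1}$ over these
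paths $v\leadsto w$. One summand must be positive.
\end{proof}

Let $r\geq1$ and $K\geq2$ be integers. Let $L\geq1$ and $\Delta\geq K$
be integers or $\infty$. Define $\Gamma_{r,K}^{L,\Delta}$ as the
supremum of $C(M)/\OPT(G)$ subject to the following conditions:
\begin{itemize}
\item $M$ is $r$-non-swappable and has all loads at most $K$;
\item some assignment in $G$ has all loads at most $L$;
\item every server has degree at most $\Delta$.
\end{itemize}
Requiring $\Delta\geq K$ loses nothing, since loads cannot exceed
degrees. Assignments of maximum load one are optimal, so $K=1$ is
omitted. We abbreviate
\[
 \Gamma_{r,K}=\Gamma_{r,K}^{\infty,\infty},\qquad
 \Gamma_r^L=\sup_K\Gamma_{r,K}^{L,\infty},\qquad
 \Gamma_r=\Gamma_r^\infty.
\]
Thus $\Gamma_r$ is the gap over all instances. For total completion
time, the main theorem of~\cite{gw} gives
\begin{equation}\label{eq:gw}
 \Gamma_{r,K}^{1,\infty}
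 =1+\frac{2+\sum_{a=2}^{K-1}(a!)^{-r}}
 {2\bigl(r+2-\sum_{a=2}^{K-1}[a(a-1)(a!)^r]^{-1}\bigr)}.
\end{equation}
We write $\beta_r=\Gamma_r^1$ for the limit of~\eqref{eq:gw} as
$K\to\infty$.

To state the general answer, put
\[
 H=r(K-1)+1,\quad \ell=\min\{L,K-1\},\quad
 \alpha_h=\lceil h/r\rceil,\quad s(a,b)=\max\{0,a+b-\Delta\}.
\]
For a real parameter $\lambda$, define
\[
 g_{a,b}(x)=(a-b)x+c_b-\lambda c_a,\qquad
 F_{a,b}(x)=\frac{(a-s(a,b))x+c_b-\lambda c_a}{b-s(a,b)}.
\]
We use $F_{a,b}$ only for $1\leq a,b<\Delta$. In that range
$s(a,b)<\min\{a,b\}$, so $F_{a,b}$ is strictly increasing.

\begin{theorem}[Exact locality gaps]\label{thm:main}
For every cost sequence and all parameters as above, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Define
\begin{equation}\label{eq:recursion}
 z_0=1,\quad
 z_h=\min_{1\leq b\leq\ell}F_{\alpha_h,b}(z_{h-1})\ \ (1\leq h<H),
 \quad
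 \Phi(\lambda)=\min_{1\leq b\leq\ell}g_{K,b}(z_{H-1}).
\end{equation}
The function $\Phi$ is strictly decreasing, has a unique zero
$\lambda^*\in(0,1)$, and
\[
 \boxed{\Gamma_{r,K}^{L,\Delta}=1/\lambda^*.}
\]
A finite instance with client degree at most two attains this value.
\item Let $\Delta=\infty$ and $0<\lambda\leq1$. Define
\begin{equation}\label{eq:infinite}
 \zeta_0=1,\qquad
 \zeta_h=\inf_{1\leq b\leq L}
 \frac{\alpha_h\zeta_{h-1}+c_b-\lambda c_{\alpha_h}}{b}\quad(h\geq1),
\end{equation}
where $b$ ranges over integers. Then
\[
 \boxed{\Gamma_r^L\leq1/\lambda\iff
 \zeta_0\leq\zeta_1\leq\zeta_2\leq\cdots.}
\]
The gaps $\Gamma_{r,K}^{L,\infty}$ increase strictly with $K$, so no
finite instance attains $\Gamma_r^L$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Total completion time]\label{thm:completion}
Let $c_a=a(a+1)/2$. Put $j_r=\lfloor r/3\rfloor+2$ and
$t_r=3j_r-r\in\{4,5,6\}$.
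\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $r$, $\Gamma_{r,2}=1+1/(r+2)$. For $r=1,2,3$, the
values of $\Gamma_{r,3}$ are $16/11$, $40/31$, $96/79$. For $r\geq4$,
\begin{equation}\label{eq:K3}
 \boxed{\Gamma_{r,3}=1+\frac1{r+2-\eta_r},\qquad
 \eta_r=\frac{t_r}{2(2^{j_r}+1)}.}
\end{equation}
\item We have $\Gamma_r>\beta_r$ for every $r\geq1$, and
$\Gamma_r\leq1+1/(r+1)$ for every $r\geq2$.
\item As $r\to\infty$,
\begin{equation}\label{eq:asymptotic}
 \boxed{\Gamma_r=1+\frac1{r+2}
 +\frac{t_r}{2^{j_r+1}(r+2)^2}\Bigl(1+O\bigl((2/3)^{r/2}\bigr)\Bigr).}
\end{equation}
\item $1.53336<\Gamma_1<1.53337$ and $1.30724<\Gamma_2<1.30725$.
\end{enumerate}
\end{theorem}

For comparison, $\beta_1=3/2$, $\beta_2=1.29450\ldots$, and
$\beta_r=1+1/(r+2)+O(2^{-r}/r)$~\cite{gw}.
Sections~\ref{sec:levels} and~\ref{sec:certificate} establish the
finite-cap upper bound, and Section~\ref{sec:construction} attains it.
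Section~\ref{sec:unrestricted} removes the cap.
Section~\ref{sec:numbers} proves the numerical bounds.

\section{Comparison graphs and levels}\label{sec:levels}

Let $G,M$ satisfy the conditions defining $\Gamma_{r,K}^{L,\Delta}$.
We first select an optimum by the path-exchange argument
of~\cite{harvey}.

\begin{lemma}\label{lem:optimum}
There is an optimal assignment $B$, with loads $b_v$, such that every
server satisfies $b_v\leq\ell$ or $b_v=a_v=K$.
\end{lemma}
\begin{proof}
Choose an optimum $B$ agreeing with $M$ on as many clients as possible.
Let $N$ be any assignment, with loads $n_v$, and suppose $b_v>n_v$.
For each client on which they differ, draw an arc from its $B$-server
to its $N$-server. The outdegree of $v$ exceeds its indegree, so a
simple path leads from $v$ to some $w$ with $b_w<n_w$. Moving its
clients to their $N$-servers changes $C(B)$ by $d_{b_w+1}-d_{b_v}$.
Optimality gives $b_v\leq b_w+1\leq n_w$. Taking $N$ with maximum load
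at most $L$ shows that all $b_v\leq L$.

Now take $N=M$. The exchange increases agreement with $M$, so it must
strictly increase the cost. Hence $b_v>a_v$ implies
$b_v\leq b_w<a_w\leq K$. Thus $b_v\geq K$ forces $b_v=a_v=K$.
\end{proof}

Fix this $B$, and let $s_v$ count the clients assigned to $v$ by both
$M$ and $B$. The \emph{comparison graph} has one arc for each client on
which they differ, directed from its $M$-server to its $B$-server. It is
a subgraph of the move graph, with outdegree $a_v-s_v$ and indegree
$b_v-s_v$ at $v$. Since $v$ is adjacent to at least $a_v+b_v-s_v$
clients,
\begin{equation}\label{eq:shared}
 s_v\geq s(a_v,b_v).
\end{equation}

\begin{lemma}[Levels]\label{lem:levels}
An assignment with all loads at most $K$ is $r$-non-swappable if and
only if there is a function $h:V\to\{0,\ldots,H\}$ such that
\begin{equation}\label{eq:levels}
 a_v=\lceil h(v)/r\rceil\quad(v\in V),\qquad
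 h(w)\geq h(v)-1\quad(v\to w\text{ in the move graph}).
\end{equation}
\end{lemma}
\begin{proof}
Given $h$, a path of at most $r$ arcs lowers the level by at most $r$,
and hence the load by at most one. Conversely, suppose the assignment
is $r$-non-swappable. Using directed distance in the move graph, set
\[
 h(v)=\min_{w\in V}\bigl(ra_w+\operatorname{dist}(v,w)\bigr).
\]
The triangle inequality gives the arc condition, and $w=v$ gives
$h(v)\leq ra_v$. A path of length $t$ from $v$ to $w$ splits into
$\lceil t/r\rceil$ pieces of length at most $r$. Therefore
$a_w\geq a_v-\lceil t/r\rceil$, so $ra_w+t>r(a_v-1)$. This proves the
load condition. Replacing $h$ by $\min\{h,H\}$ preserves both
conditions, because $\alpha_H=K$.
\end{proof}

The lemma turns a condition on paths into a condition on single arcs.
It makes no assumption about indegrees.

\section{A finite monotone potential certificate}\label{sec:certificate}

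Throughout this section, $0<\lambda\leq1$.

\begin{lemma}[Certificate criterion]\label{lem:certificate}
Suppose $1=y_0\leq y_1\leq\cdots\leq y_{H-1}=y_H$ and
\begin{equation}\label{eq:certificate}
 c_b-\lambda c_a+(a-s)y_{h-1}-(b-s)y_h\geq0
\end{equation}
whenever $1\leq h\leq H$, $a=\alpha_h$, $1\leq b\leq\ell$ and
$s=s(a,b)$. Then $\Gamma_{r,K}^{L,\Delta}\leq1/\lambda$.
\end{lemma}
\begin{proof}
Take $B$ and $h$ from Section~\ref{sec:levels}. Put $y_{-1}=1$ and
\[
 \sigma_v=c_{b_v}-\lambda c_{a_v}
 +(a_v-s_v)y_{h(v)-1}-(b_v-s_v)y_{h(v)}.
\]
Counting each comparison arc at its two ends gives
\begin{equation}\label{eq:identity}
 C(B)-\lambda C(M)=\sum_v\sigma_v
 +\sum_{v\to w}\bigl(y_{h(w)}-y_{h(v)-1}\bigr).
\end{equation}
The arc terms are nonnegative by~\eqref{eq:levels}. It remains to
check $\sigma_v\geq0$.

At level zero, $\sigma_v=c_{b_v}-b_v\geq0$. If $a_v=b_v=K$, then
$h(v)=H$ and $\sigma_v=(1-\lambda)c_K\geq0$. In all other cases
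$h(v)\geq1$ and $b_v\leq\ell$. The left side
of~\eqref{eq:certificate} is nondecreasing in $s$, so
\eqref{eq:shared} settles $b_v\geq1$. If $b_v=0$, use
\eqref{eq:certificate} with $b=1$ and raise $s(a_v,1)\leq1$ to one.
Since $y_{h(v)-1}\geq1$, we obtain
\[
 \sigma_v=a_vy_{h(v)-1}-\lambda c_{a_v}
 \geq1+(a_v-1)y_{h(v)-1}-\lambda c_{a_v}\geq0.\qedhere
\]
\end{proof}

\subsection{Fixed points and monotonicity}

The definitions give
\begin{equation}\label{eq:step}
 F_{a,b}(x)-x=\frac{g_{a,b}(x)}{b-s(a,b)}.
\end{equation}
For $a\neq b$, the zero of $g_{a,b}$ is
\begin{equation}\label{eq:theta}
 \theta_{a,b}
 =\lambda\frac{c_a-c_b}{a-b}-(1-\lambda)\frac{c_b}{a-b}
 =\frac{c_b-c_a}{b-a}+(1-\lambda)\frac{c_a}{b-a}.
\end{equation}
Fix $b\geq1$. Strict convexity and the first expression show that
$\theta_{a,b}$ is strictly increasing for $a>b$, with
$\theta_{a,b}\leq d_a$ there. The second expression shows that it is
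also increasing for $0\leq a<b$.

\begin{lemma}[A descent persists]\label{lem:descent}
If $z_h<z_{h-1}$ in~\eqref{eq:recursion}, then
$z_{h-1}<d_{\alpha_h}$, every later step is a strict descent, and
$\Phi(\lambda)<0$. The first two conclusions also hold for the
sequence $\zeta$ in~\eqref{eq:infinite}.
\end{lemma}
\begin{proof}
Fix an index $b$ allowed in the recursion. We claim that
$z_i\leq\theta_{\alpha_i,b}$ as long as $\alpha_i<b$. At $i=0$, this
says $1\leq c_b/b$. For $i\geq1$, induction gives
\[
 z_{i-1}\leq\theta_{\alpha_{i-1},b}\leq\theta_{\alpha_i,b}.
\]
The last number is a fixed point of the increasing map
$F_{\alpha_i,b}$, which proves the claim. The displayed inequality
also gives $g_{\alpha_i,b}(z_{i-1})\geq0$ for $b>\alpha_i$. Moreover,
$g_{a,a}=(1-\lambda)c_a\geq0$.

By~\eqref{eq:step}, a descent at $h$ must therefore come from some
$b<\alpha_h$ with $z_{h-1}<\theta_{\alpha_h,b}\leq d_{\alpha_h}$.
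Then $z_h<\theta_{\alpha_{h+1},b}$, so the same $b$ causes a descent
at the next step. Continuing gives $z_{H-1}<\theta_{K,b}$, and hence
$\Phi(\lambda)<0$. For $\zeta$, omit this last conclusion; the rest of
the argument is unchanged.
\end{proof}

\subsection{Verification of the certificate}

Suppose $\Phi(\lambda)\geq0$. Take $y_h=z_h$ for $h<H$ and
$y_H=z_{H-1}$. This sequence is nondecreasing by
Lemma~\ref{lem:descent}. For $h<H$, inequality~\eqref{eq:certificate}
says $z_h\leq F_{\alpha_h,b}(z_{h-1})$. For $h=H$, it says
$g_{K,b}(z_{H-1})\geq0$. Both hold, and we conclude that
\begin{equation}\label{eq:upper}
 0<\lambda\leq1,\quad\Phi(\lambda)\geq0
 \quad\Longrightarrow\quad\Gamma_{r,K}^{L,\Delta}\leq1/\lambda.
\end{equation}

Without a degree bound, the minimizing indices are easy to recognize.

\begin{lemma}[Selection rule]\label{lem:select}
Let $\Delta=\infty$ and $d_b\leq y\leq d_{b+1}$. If
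$F_{a,b}(x)\geq y$, then $F_{a,k}(x)\geq y$ for every $k\geq1$.
In particular, a value $F_{a,b}(x)$ lying in $[d_b,d_{b+1}]$ is the
minimum over all indices. Also, $g_{K,b}(y)\leq g_{K,k}(y)$ for every
$k\geq1$.
\end{lemma}
\begin{proof}
Convexity gives $by-c_b\geq ky-c_k$. This proves the last assertion.
For the first, note that $F_{a,k}(x)\geq y$ is equivalent to
$ax-\lambda c_a\geq ky-c_k$.
\end{proof}

\section{Finite constructions attaining the bound}\label{sec:construction}

A \emph{profile} is a sequence
$\bb=(b_1,\ldots,b_H)\in\{1,\ldots,\ell\}^H$; we also set $b_0=1$.
It prescribes the comparison load in each of the layers $0,\ldots,H$.
Put
\[
 s_h=s(\alpha_h,b_h)\ \ (h<H),\qquad s_H=b_H,\qquad
 u_h=\alpha_h-s_h,\qquad q_h=b_h-s_h.
\]
Then $u_0=q_H=0$, and all other $u_h,q_h$ are positive. Define
\begin{equation}\label{eq:layers}
 N_H=1,\qquad N_{h-1}q_{h-1}=N_hu_h\quad(1\leq h\leq H).
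\end{equation}
With $D=\prod_{h<H}q_h$, every $DN_h$ is an integer.

Place $DN_h$ servers in layer $h$. Give each one $s_h$ clients that
have no other eligible server, and $u_h$ clients that have one
alternative in layer $h-1$. By~\eqref{eq:layers}, the alternatives can
be chosen so that every server in layer $h-1$ occurs exactly $q_{h-1}$
times.

Current loads in layer $h$ equal $\alpha_h\leq K$. The layer index
satisfies~\eqref{eq:levels}, so the assignment is $r$-non-swappable.
Sending every movable client to its alternative produces loads
$b_h\leq L$. Clients have degree at most two. Servers below the top
have degree $\alpha_h+b_h-s_h\leq\Delta$, and top servers have degree
$K$. The instance therefore belongs to the required class. Its two
assignments have costs $DX(\bb)$ and $DY(\bb)$, where
\[
 X(\bb)=\sum_{h=0}^HN_hc_{\alpha_h},\qquad
 Y(\bb)=\sum_{h=0}^HN_hc_{b_h}.
\]
In particular, $\Gamma_{r,K}^{L,\Delta}\geq X(\bb)/Y(\bb)$.

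For any real $\lambda$, let $x_0=1$ and
$x_h=F_{\alpha_h,b_h}(x_{h-1})$ for $1\leq h<H$. Induction
using~\eqref{eq:layers} gives
\[
 N_hq_hx_h=\sum_{i=0}^hN_i(c_{b_i}-\lambda c_{\alpha_i})\qquad(h<H).
\]
Since $N_{H-1}q_{H-1}=K-b_H$, it follows that
$g_{K,b_H}(x_{H-1})=Y(\bb)-\lambda X(\bb)$. All the maps in this
composition are increasing. Minimizing at each step is thus the same
as minimizing over profiles:
\begin{equation}\label{eq:profiles}
 \Phi(\lambda)=\min_{\bb}\bigl(Y(\bb)-\lambda X(\bb)\bigr).
\end{equation}
Hence $\Phi$ is strictly decreasing, with unique zero
$\lambda^*=\min_{\bb}Y(\bb)/X(\bb)>0$. For the all-ones profile, the
comparison assignment is a matching and the current assignment has a
load $K\geq2$. Strict convexity gives $Y<X$, so $\lambda^*<1$.
Now~\eqref{eq:upper} yields
\begin{equation}\label{eq:max}
 \Gamma_{r,K}^{L,\Delta}=\frac1{\lambda^*}
 =\max_{\bb}\frac{X(\bb)}{Y(\bb)},
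\end{equation}
and a maximizing profile attains the gap. This proves
Theorem~\ref{thm:main}(i). When $L=1$, the only profile gives the tree
of~\cite{gw}; for total completion time its ratio is~\eqref{eq:gw}.

\begin{corollary}[Degree bounds]
For finite $\Delta\geq2$, the locality gap over all instances with
server degree at most $\Delta$ is $\Gamma_{r,\Delta}^{\infty,\Delta}$.
It is unchanged if client degrees are also bounded by $\Delta$.
\end{corollary}
\begin{proof}
The cap $K=\Delta$ is automatic, and the attaining instance has client
degree at most two.
\end{proof}

\subsection{Concrete special cases}

In this subsection $c_a=a(a+1)/2$ and $L=\Delta=\infty$. From now on
we write $\mu=1-\lambda$. At $K=2$, the recursion gives
$z_r=1+r\mu$ and $\Phi(\lambda)=r+2-\lambda(r+3)$. Thus
$\Gamma_{r,2}=1+1/(r+2)$. The following calculation handles $K=3$ and
will also be used without a cap.

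\begin{lemma}\label{lem:two}
Let $1\leq j\leq r$ be an integer, and suppose that
\[
 \tfrac32\leq2^j\eta\leq3,\qquad
 \tau:=(2^j+1)\eta-\tfrac12(3j-r)\leq6.
\]
Put $\mu=1/(r+3-\eta)$, so that $1/\lambda=1+1/(r+2-\eta)$.
For $K=3$, we then have $z_{2r}=\zeta_{2r}=3-(6-\tau)\mu$.
\end{lemma}
\begin{proof}
Use $b=1$ for the first $r+j$ steps and $b=2$ for the next $r-j$.
The relevant maps are $F_{1,1}(x)=x+\mu$,
$F_{2,1}(x)=2x-2+3\mu$ and $F_{2,2}(x)=x+3\mu/2$. They produce
\begin{align*}
 x_i&=1+i\mu&&(0\leq i\leq r),\\
 x_{r+i}&=2-(3-2^i\eta)\mu&&(0\leq i\leq j),\\
 x_{r+j+i}&=x_{r+j}+\tfrac32i\mu&&(0\leq i\leq r-j).
\end{align*}
This sequence is strictly increasing and ends at $3-(6-\tau)\mu$.
By the hypotheses, the values obtained with $b=1$ lie in $[1,2]$,
and those obtained with $b=2$ lie in $[2,3]$.
Lemma~\ref{lem:select} gives $x_h=z_h=\zeta_h$ throughout.
\end{proof}

For $r\geq4$, take $j=j_r$ and $\eta=\eta_r$. Then $3\leq j\leq r$,
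$\eta\leq1/3$, $2^j\eta=t_r/2-\eta\in(3/2,3)$, and $\tau=0$.
Consequently $z_{2r}=3-6\mu$ and
$\Phi(\lambda)=\min\{1-6\mu,0\}=0$, proving~\eqref{eq:K3}.

For $r\leq3$, let $\lambda$ be the reciprocal of~\eqref{eq:gw} at
$K=3$. Its values $11/16$, $31/40$, $79/96$ are below $5/6$. The
recursion with $L=1$ is nondecreasing by Lemma~\ref{lem:descent} and
ends at $\theta_{3,1}=3\lambda-1/2<2$. By Lemma~\ref{lem:select},
allowing $b=2$ changes none of its minima. This completes the proof of
Theorem~\ref{thm:completion}(a).

For example, the extremal layers at $r=4$, $K=3$ are as follows.
\begin{center}\small
\begin{tabular}{@{}lrrrrrrrrrr@{}}
\toprule
Layer&0&1&2&3&4&5&6&7&8&9\\
Current load&0&1&1&1&1&2&2&2&2&3\\
Optimal load&1&1&1&1&1&1&1&1&2&2\\
Servers&16&16&16&16&16&8&4&2&1&2\\
\bottomrule
\end{tabular}
\end{center}
The ratio $121/103=1.17475\ldots$ already exceeds the uncapped
matchable gap $\beta_4=1.17284\ldots$.

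\begin{corollary}[Cycles are necessary]\label{cor:cycles}
For total completion time and $r\geq5$, no instance whose eligibility
graph is a forest attains $\Gamma_{r,3}$.
\end{corollary}
\begin{proof}
Use the certificate at $\lambda^*$ just computed. It satisfies
$y_0<\cdots<y_{2r}=y_H$, and $y_{2r-1}>2$ because $r-j_r\geq2$.
In an attaining instance, every term of~\eqref{eq:identity} vanishes.
Thus each comparison arc leaving a level $h\leq2r$ enters level $h-1$,
and each arc from level $H$ enters level $2r$ or $H$.

At level $h\in\{2r-1,2r\}$, the choices $b_v=0$ and $b_v=1$ give
$\sigma_v=2y_h-3>0$ and $\sigma_v\geq y_h-2>0$. Hence $b_v=2$, and
$\sigma_v=s_v(y_h-y_{h-1})$ forces $s_v=0$. The arcs between these two
levels therefore form a $2$-regular bipartite multigraph.

This multigraph is nonempty. Indeed, level $H$ is occupied because
$\Gamma_{r,3}>\Gamma_{r,2}$. Its servers have $b_v<a_v$, since
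$(1-\lambda^*)c_3>0$, so some arc goes from it to level $2r$.
The multigraph thus has a cycle, possibly two parallel edges.
Inserting the corresponding clients gives a cycle in $G$.
\end{proof}

\section{Unrestricted loads and dependence on the radius}
\label{sec:unrestricted}

Let $\Delta=\infty$. To display the dependence on the cap, write
$z_h^K$ and $\Phi_K$ for the quantities in~\eqref{eq:recursion}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Each $\zeta_h$ is finite, since
$F_{a,b}(x)\geq\min\{0,ax-\lambda c_a\}$. Induction on $h$ gives
$z_h^K\geq z_h^{K+1}\geq\zeta_h$ wherever these terms are defined.
It also gives $z_h^K\to\zeta_h$, because every fixed $b\leq L$ is
eventually allowed.

If $\Gamma_r^L\leq1/\lambda$, part (i) gives $\Phi_K(\lambda)\geq0$
for all $K$. Each $z^K$ is then nondecreasing by
Lemma~\ref{lem:descent}, and so is $\zeta$. Conversely, suppose
$\zeta$ is nondecreasing. For each $K$, the inequality
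$\zeta_H\geq\zeta_{H-1}$ and~\eqref{eq:step} give
$g_{K,b}(\zeta_{H-1})\geq0$ for all $b\leq L$. As $g_{K,b}$ is
increasing for $b<K$, we get $\Phi_K(\lambda)\geq0$.
Now apply~\eqref{eq:upper}.

For strict increase, let $\Phi_K(\lambda)=0$, with minimizing index
$b$. Then $z_{H-1}^{K+1}\leq z_{H-1}^K=\theta_{K,b}$. This number is
fixed by $F_{K,b}$, so another $r$ steps give
$z_{rK}^{K+1}\leq\theta_{K,b}<\theta_{K+1,b}$. Therefore
$\Phi_{K+1}(\lambda)<0$, and the gap at cap $K+1$ is larger.
\end{proof}

For the remainder of the paper, $L=\infty$ and $0<\mu<1$. The
dependence on $r$ is governed by
\[
 \kappa_a=\frac{a(d_{a+1}-d_a)}{c_a}\qquad(a\geq1).
\]
For total completion time, $\kappa_a=2/(a+1)$.

\begin{lemma}[Passing one load]\label{lem:pass}
Suppose $m=\lceil\kappa_a/\mu\rceil\leq r$. Then
$\zeta_{ra}\geq d_{a+1}$ under either of the following conditions:
\begin{enumerate}[label=\textup{(\roman*)}]
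\item $\zeta_{r(a-1)}\geq d_a$;
\item $a\geq2$, $\mu c_a\leq d_a-d_{a-1}$, and
$\zeta_{r(a-1)}\geq d_a-\mu c_a+\mu c_a(1-1/a)^{r-m}$.
\end{enumerate}
Moreover, for any integer $A\geq0$,
\begin{equation}\label{eq:tail}
 \zeta_{rA}\geq d_{A+1}\quad\text{and}\quad
 \sup_{a>A}\kappa_a\leq r\mu
 \quad\Longrightarrow\quad\Gamma_r\leq1/\lambda.
\end{equation}
\end{lemma}
\begin{proof}
The $r$ steps at load $a$ iterate $S(x)=\inf_bF_{a,b}(x)$.
Lemma~\ref{lem:select} with $b=a$ gives
\[
 S(x)\geq\min\{x+\mu c_a/a,\ d_{a+1}\}\qquad(x\geq d_a).
\]
Thus any $m$ or more steps from a value at least $d_a$ end at a value
at least $d_{a+1}$. This proves (i). In (ii), put
$f=d_a-\mu c_a\geq d_{a-1}$. The choice $b=a-1$ gives
\[
 S(x)\geq\min\Bigl\{f+\frac a{a-1}(x-f),\ d_a\Bigr\}\qquad(x\geq f).
\]
The first $r-m$ steps therefore reach at least $d_a$, and the other
$m$ reach at least $d_{a+1}$.

Under the hypotheses of~\eqref{eq:tail}, (i) gives
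$\zeta_{ra}\geq d_{a+1}$ for all $a\geq A$. A descent at $h$ would keep
all later terms below $d_{\alpha_h}$ by Lemma~\ref{lem:descent}. Hence
there is no descent, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\subsection{Total completion time}

\begin{proof}[Proof of Theorem~\ref{thm:completion}(b)]
Suppose $\Gamma_r\leq\beta_r$, and take $\lambda=1/\beta_r$. Then
$\zeta$ is nondecreasing, so $g_{K,1}(\zeta_{r(K-1)})\geq0$ for every
$K\geq2$. Since $\theta_{K,1}\to\infty$, we can fix $k$ with
$\zeta_k>2$. The numbers $e_h=F_{\alpha_h,1}(\zeta_{h-1})-\zeta_h$
are nonnegative. The inequality
$\zeta_k\leq F_{\alpha_k,2}(\zeta_{k-1})$ gives $e_k\geq\zeta_k-2>0$.

Take the all-ones profile with $K\geq3$ and $H>k$, rescaled so that
$N_0=1$. Then $N_k$ does not depend on $K$. Layers $0,\ldots,r$ have
size one, and each later size is at most half its predecessor, so
$Y\leq r+2$. Telescoping with~\eqref{eq:layers} gives
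\[
 Y-\lambda X=\sum_{h=1}^{H-1}N_he_h+N_Hg_{K,1}(\zeta_{H-1})\geq N_ke_k.
\]
Thus $\lambda X/Y\leq1-N_ke_k/(r+2)$ for all large $K$. This
contradicts $X/Y\to\beta_r$.

For the upper bound, let $r\geq2$, $\mu=1/(r+2)$ and $y_h=1+\mu h$.
Write $h=r(a-1)+i$ with $a\geq1$ and $1\leq i\leq r$. For $b\geq1$,
put $k=a-b$. Then $y_h=a-\mu(2a-2-i)$ and
$c_b-c_a=-ka+k(k-1)/2$. Expansion gives
\[
 2(r+2)\bigl(c_b-\lambda c_a+ay_{h-1}-by_h\bigr)
 =(a-2k)(a-2k-1)+(r-2)k(k-1)+2k(i-1).
\]
For $k\geq0$, all three terms are nonnegative, the first being a
product of consecutive integers. For $k=-n<0$, their sum is at least
$2n(2n+1)+2n(r-2)-2n(r-1)=4n^2$. Hence
$F_{a,b}(y_{h-1})\geq y_h$, and induction gives $\zeta_h\geq y_h$.
Since $\zeta_h\to\infty$, Lemma~\ref{lem:descent} excludes a descent.
Therefore $\Gamma_r\leq1/\lambda=1+1/(r+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:completion}(c)]
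Let $r$ be large, and put
\[
 j=\lceil r/3\rceil+1,\quad t=3j-r\in\{3,4,5\},\quad
 \eps=6(2/3)^{r-\lceil(r+3)/2\rceil},\quad
 \eta=(t/2+\eps)2^{-j}.
\]
Lemma~\ref{lem:two} applies with $\mu=1/(r+3-\eta)$ and
$\tau=\eps+\eta$. It gives $\zeta_{2r}\geq3-6\mu+\eps\mu$.
Since $\lceil\kappa_3/\mu\rceil\leq\lceil(r+3)/2\rceil$ and
$6\mu\leq1$, Lemma~\ref{lem:pass}(ii) gives $\zeta_{3r}\geq4$.
Also $r\mu\to1$, so~\eqref{eq:tail} applies with $A=3$. Together
with~\eqref{eq:K3}, this yields
\[
 1+\frac1{r+2-\eta_r}\leq\Gamma_r\leq1+\frac1{r+2-\eta}.
\]
If $3\nmid r$, then $(j,t)=(j_r,t_r)$. Otherwise
$(j,t)=(j_r-1,t_r/2)$. In both cases $t2^{-j}=t_r2^{-j_r}$.
As $2^{-1/3}<(2/3)^{1/2}$, both $\eta$ and $\eta_r$ equal
$t_r2^{-j_r-1}(1+O((2/3)^{r/2}))$. Substituting each of them for $x$ in
\[
 \frac1{r+2-x}=\frac1{r+2}+\frac{x}{(r+2)(r+2-x)}
\]
proves~\eqref{eq:asymptotic}.
\end{proof}

\subsection{General convex costs}

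\begin{corollary}\label{cor:convex}
For every fixed cost sequence,
$\lim_{r\to\infty}r(\Gamma_r-1)=\sup_a\kappa_a$, where the value may be
infinite. If $\sup_{a\geq2}\kappa_a<\kappa_1$ and
$\rho=\kappa_2/\kappa_1$, then
\begin{equation}\label{eq:convex}
 \Gamma_r=1+\frac{\kappa_1}{r+2}
 +\Theta\!\left(\frac{2^{-(1-\rho)r}}{r^2}\right).
\end{equation}
In particular,~\eqref{eq:convex} holds for $c_a=a^p$ with any fixed
$p>1$, and then $\kappa_1=2^p-2$.
\end{corollary}
\begin{proof}
Put $\kappa=\sup_a\kappa_a$. If $r>\kappa$, use~\eqref{eq:tail} with
$A=0$ and $\mu=\kappa/r$ to get $\Gamma_r\leq1+\kappa/(r-\kappa)$.
For a lower bound, take $a$ servers of load $a+1$, a chain of $r$
servers of load $a$, and $a$ servers of load $a-1$. One client on each
server of the first group may move to the start of the chain. Each
client in the chain may move one step along it, with the clients of
its last server going to distinct servers of the final group. All
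other clients are fixed. A load drop of two needs $r+1$ arcs, and
making all moves gives load $a$ everywhere. Thus
$\Gamma_r\geq1+\kappa_a/(r+2a)$ for every $a$, proving the limit.

Now assume $\sup_{a\geq2}\kappa_a<\kappa_1$, and let $r$ be large.
Note that $c_2=2+\kappa_1$. Set
\[
 \eta=c_2\,2^{\lceil\rho(r+c_2)\rceil-r},\qquad
 \mu=\frac{\kappa_1}{r+c_2-\eta}.
\]
The selection rule gives $\zeta_r=1+r\mu=d_2-\mu c_2+\mu\eta$.
Since $\lceil\kappa_2/\mu\rceil\leq\lceil\rho(r+c_2)\rceil\leq r$,
Lemma~\ref{lem:pass}(ii) gives $\zeta_{2r}\geq d_3$. As
$r\mu\to\kappa_1$, implication~\eqref{eq:tail} yields
$\Gamma_r\leq1+\kappa_1/(r+2-\eta)$. This is the upper bound
in~\eqref{eq:convex}.

For the lower bound, take $K=3$ and $m=\lfloor\rho(r+2)\rfloor-2$.
Use the profile whose last $m+1$ entries are two and whose other
entries are one. Normalize $N_0=1$, and put $x=2^{m-r}$. The load-two
layers have sizes $1/2,1/4,\ldots,x$, followed by $m$ layers of size
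$x/2$. The top has size $x$. Hence
\[
 Y=r+2+x(c_2-1+mc_2/2),\qquad X-Y=\kappa_1+x\kappa_2c_2/2,
\]
and
\[
 \frac XY-1-\frac{\kappa_1}{r+2}
 =\frac{x\kappa_1\bigl[1+\tfrac{c_2}2(\rho(r+2)-m-2)\bigr]}{(r+2)Y}
 \geq\frac{x\kappa_1}{(r+2)Y}.
\]
This suffices, because $Y=O(r)$ and $x=\Theta(2^{-(1-\rho)r})$.

Finally, for $c_a=a^p$ we have $\kappa_a=a\varphi(1/a)$, where
$\varphi(x)=(1+x)^p+(1-x)^p-2$. This function is strictly convex on
$[0,1]$ and vanishes at zero, so $\kappa_a$ is strictly decreasing.
\end{proof}

\section{Numerical verification}\label{sec:numbers}

We prove Theorem~\ref{thm:completion}(d) by finite calculations that can
be checked by hand. For total completion time, Lemma~\ref{lem:select}
says that a step is minimizing if its index $b$ is the integer part of
its result.

For $r=1$, the indices $1,1,2,2,2,3,3,4,4,5$ give the following values
of $\zeta_1,\ldots,\zeta_{10}$:
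\begin{gather*}
 2-\lambda,\quad5-5\lambda,\quad9-\tfrac{21}2\lambda,\quad
 \tfrac{39}2-26\lambda,\quad\tfrac{201}4-\tfrac{145}2\lambda,\quad
 \tfrac{205}2-152\lambda,\\
 \tfrac{1447}6-364\lambda,\quad\tfrac{2909}6-737\lambda,\quad
 \tfrac{8747}8-\tfrac{3339}2\lambda,\quad\tfrac{8759}4-3350\lambda.
\end{gather*}
For $r=2$, the indices $1,1,1,1,2,2,2,3,3,3,3,4$ give
$\zeta_1,\ldots,\zeta_{12}$:
\begin{gather*}
 2-\lambda,\quad3-2\lambda,\quad7-7\lambda,\quad15-17\lambda,\quad
 24-\tfrac{57}2\lambda,\quad\tfrac{75}2-\tfrac{183}4\lambda,\quad
 \tfrac{153}2-\tfrac{193}2\lambda,\\
 104-132\lambda,\quad\tfrac{526}3-225\lambda,\quad
 \tfrac{2648}9-380\lambda,\quad\tfrac{5314}9-767\lambda,\quad
 \tfrac{5329}6-\tfrac{4623}4\lambda.
\end{gather*}
At the corresponding values of $\lambda$ in the table below, every
expression has the stated integer part, so these formulas are exact.

Each row continues the sequence with one-sided bounds. If $x,y$ are
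its entries at positions $h-1,h$, then
$F_{\alpha_h,\lfloor y\rfloor}(x)\geq y$ in a lower-bound row and
$F_{\alpha_h,\lfloor y\rfloor}(x)\leq y$ in an upper-bound row. These
inequalities prove the bounds inductively, using
Lemma~\ref{lem:select} for the lower ones.

\begin{center}\small
\begin{tabularx}{\textwidth}{@{}clll>{\raggedright\arraybackslash}X@{}}
\toprule
$r$&$\lambda$&Range of $h$&Bound&Successive bounds on $\zeta_h$\\
\midrule
1&0.65216&10--24&lower&
5.014, 5.422, 5.839, 6.26, 6.69, 7.15, 7.67, 8.32, 9.24, 10.6, 12.7,
15.7, 19.4, 23.5, 27\\[3pt]
1&0.652162&10--18&upper&
5.0073, 5.408, 5.806, 6.19, 6.531, 6.79, 6.83, 6.23, 1.7\\[3pt]
2&0.764965&12--28&lower&
4.058, 4.246, 4.575, 4.765, 5.116, 5.32, 5.69, 5.96, 6.42, 6.85, 7.55,
8.36, 9.5, 10.8, 12.3, 14, 15.7\\[3pt]
2&0.76497&12--25&upper&
4.0526, 4.2373, 4.5605, 4.737, 5.072, 5.245, 5.56, 5.71, 6.01, 6.11,
6.29, 6.14, 5.81, 3.98\\
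\bottomrule
\end{tabularx}
\end{center}

The first and third rows satisfy~\eqref{eq:tail} with $A=24$ and
$A=14$, respectively. The second row has $\zeta_{18}<5<\zeta_{10}$, and
the fourth has $\zeta_{25}<4<\zeta_{12}$, so those sequences descend.
By Theorem~\ref{thm:main}(ii),
\begin{align*}
 1.53336<\frac1{0.652162}&<\Gamma_1\leq\frac1{0.65216}<1.53337,\\
 1.30724<\frac1{0.76497}&<\Gamma_2\leq\frac1{0.764965}<1.30725.
\end{align*}
This completes the proof of Theorem~\ref{thm:completion}.

The same expressions settle the two single-move examples from the
introduction. At $K=5$ and $\lambda=41/62$, the first four indices
above are still minimizing, and
$\Phi(\lambda)=g_{5,2}(z_4)=123/2-93\lambda=0$. At $K=6$ and
$\lambda=204/311$, the first five are minimizing, and
$\Phi(\lambda)=g_{6,2}(z_5)=204-311\lambda=0$. Therefore
$\Gamma_{1,5}=62/41$ and $\Gamma_{1,6}=311/204$.

\section{Concluding remarks}

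For unit tasks on identical servers, one recursion supplies both the
guarantee of radius-$r$ local search and the instances on which that
guarantee is tight. For total completion time, assuming matchability
strictly lowers the uncapped gap at every radius. The term $1/(r+2)$
survives without that assumption, while the next term grows to order
$2^{-r/3}/r^2$. Current loads up to three and optimal loads up to two
already produce its exact leading coefficient.

Two questions remain. Corollary~\ref{cor:cycles} shows that forests
need not attain the general gap, but we have not determined the
supremum over forests. For clients of different sizes, a chain of
moves changes intermediate loads, so Lemma~\ref{lem:levels} would need
a replacement.

\end{document}
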